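\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Convex Relaxation for Fokker-Planck and Metastable States}
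\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Khoo and Lim proposed to solve the Fokker-Planck equation of $d$ interacting particles by a convex program in the $K$-body marginals. We determine the solution set of this program for meanfield systems at any temperature. If the critical points of the free energy are nondegenerate, then for $K_0\le K\le\kappa d$ the solutions are the mixtures of the metastable Gibbs states, up to an error $(K/d)^{cK}$ in the marginals of a fixed order. Thus a constant level separates the stable solutions of the McKean-Vlasov equation from the unstable ones, while separating a metastable phase from the equilibrium requires a level linear in $d$. For any pairwise potential with bounded local interaction, we show that Langevin dynamics, started anywhere and averaged over a time $(Cd/K)^K/\varepsilon$, is within $\varepsilon$ of an exact solution of the program. In the opposite direction, we construct potentials with a dimension-free spectral gap on which the program fails up to a linear level.
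\end{abstract}

\maketitle

\section{Introduction}

The equilibrium distribution of a diffusion in many variables solves a linear partial differential equation (PDE) that is too large to discretize. Chen, Khoo and Lim \cite{CKL} proposed to keep only the equations satisfied by its low-order marginals, together with positivity constraints. This gives a convex program that needs no closure approximation. It is offered as an alternative to Monte-Carlo simulation, which can mix slowly, and to the McKean-Vlasov equation, which is nonlinear. Since the program is underdetermined, the basic question is what its solutions are. In this paper we answer this question for meanfield systems, with or without phase transitions, and we compare the program with Monte-Carlo simulation for general pairwise systems.

\subsection{Fokker-Planck equation}
Let $\Omega=(\R/2\pi\mathbb Z)^q$ with normalized Lebesgue measure, and let
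\begin{equation}\label{eq:pairwise}
V(x)=\sum_{i}V_i(x_i)+\sum_{i<j}V_{ij}(x_i,x_j),\qquad x\in\Omega^d,
\end{equation}
be smooth. The inverse temperature is absorbed in $V$. The Langevin process $d\xi_t=-\nabla V(\xi_t)\,dt+\sqrt2\,dB_t$ has generator
\[
\cL g=\Delta g-\nabla V\cdot\nabla g .
\]
Its equilibrium $\rho^\star\propto e^{-V}$ is the only probability measure that solves the stationary Fokker-Planck equation (FPE), namely $\int\cL g\,d\rho=0$ for all smooth $g$.

The recovery theorem of \cite{CKL} concerns the lowest level of the relaxation. It assumes a spectral gap, closeness of $\rho^\star$ to a product measure, and a bound on the correlations of all feasible points. Related hierarchies have been studied for spin systems. Cho and Sun \cite{CS} prove asymptotic convergence for the lattice Ising model, and Fawzi and Fawzi \cite{FF} obtain rates on grids under spatial or temporal mixing. Relaxations with an entropy term, as in \cite{Ris}, approximate the free energy. For low-dimensional diffusions, sum-of-squares bounds were developed in \cite{FGHC,KOSB}, and \cite{FGHC} observes that an unstable equilibrium can spoil the bounds of a fixed degree when the noise is small. Metastability of the meanfield particle system itself is a classical subject \cite{DG}; see \cite{Ban,CC} for recent results. Those works concern the law of the process, whereas a feasible point of the relaxation need not come from any probability measure on $\Omega^d$.

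\subsection{Our contributions}
The main result is Theorem~\ref{thm:main}. For a meanfield system whose free energy has nondegenerate critical points, it identifies the feasible marginals at level $K$ with the mixtures of the metastable Gibbs states, of which there is one for each \emph{local} minimum of the free energy. The error is $(K/d)^{cK}$ throughout the range $K_0\le K\le\kappa d$. No weak coupling, convexity, uniqueness or spectral gap is assumed. Unstable solutions of the McKean-Vlasov equation are removed by the semidefinite constraint, and we show that they survive at every fixed level without it.

Two further theorems concern general pairwise potentials. Theorem~\ref{thm:time} shows that any bound certified at level $K$ is also obeyed, up to a small error, by Langevin dynamics from an arbitrary starting point after a time $(Cd/K)^K$. This time is comparable to the size of the program, so certificates from the hierarchy do not circumvent slow mixing. Theorem~\ref{thm:gap} shows that outside the meanfield class the hierarchy can be exponentially more expensive than the dynamics. In particular, the spectral gap assumption of \cite{CKL} is not sufficient by itself at any sublinear level.

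The main tools are a polynomial Lyapunov function for the McKean-Vlasov equation with prescribed Hessians at the equilibria, and sum-of-squares certificates on the space of probability measures whose degree does not depend on $d$.

\subsection{Organization}
Section~\ref{sec:hierarchy} defines the hierarchy. Section~\ref{sec:time} constructs feasible points from the time-dependent equation. Section~\ref{sec:analysis} proves the main theorem and gives an example. Section~\ref{sec:gap} contains the counterexample with a spectral gap, and Section~\ref{sec:conclusion} lists what remains open.

\section{PDE hierarchies for the FPE}\label{sec:hierarchy}

\subsection{Marginal relaxation}
Let $\cF_K$ be the span of the continuous functions of at most $K$ of the variables $x_1,\dots,x_d$, and let $\cF_K^\infty$ be the span of the smooth ones. For $G\in\cF_K$ and any $x,y\in\Omega^d$, M\"obius inversion gives the anchored decomposition \cite{KSWW}
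\begin{equation}\label{eq:anchor}
G(x)=\sum_{|I|\le K}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\,G(x_J,y_{J^c}).
\end{equation}
It follows that a consistent family $(\rho_I)_{|I|\le K}$ of probability measures on the spaces $\Omega^I$ defines a linear functional $\pE$ on $\cF_K$. We call the family \emph{feasible at level $K$} if
\begin{align}
\pE\,\cL g&=0\qquad\text{for all } g\in\cF^\infty_{K-1},\label{eq:fp}\\
\pE\,p^2&\ge0\qquad\text{for all } p\in\cF_{\lfloor K/2\rfloor}.\label{eq:psd}
\end{align}
By density, \eqref{eq:fp} extends to test functions of class $C^2$. The marginals of $\rho^\star$ are feasible at every level.

As in the analysis in \cite{CKL}, we do not discretize $\Omega$. The marginal relaxation of \cite{CKL} with clusters of size $K$ and the semidefinite constraint lies between our levels $K+1$ and $2K$, so the difference in indexing affects only constants.

\subsection{Sums of squares}
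Let $\Sigma_n$ be the convex cone of functions $\|u(x)\|^2$, where $u$ takes values in a separable Hilbert space and is a finite sum of continuous functions of at most $n$ variables. Taking tensor products shows that $\Sigma_n\Sigma_{n'}\subset\Sigma_{n+n'}$. If $2n\le K$, expanding in an orthonormal basis shows that $\pE\ge0$ on $\Sigma_n$ and that
\begin{equation}\label{eq:cs}
\|\pE[p\,u]\|^2\le\pE p^2\;\pE\|u\|^2,\qquad p\in\cF_n .
\end{equation}

\section{Time-dependent solutions as feasible points}\label{sec:time}

Suppose that the local interaction is bounded:
\begin{equation}\label{eq:local}
\|V_i\|_{C^2}+\sum_{j\ne i}\|V_{ij}\|_{C^2}\le B\qquad\text{for all } i .
\end{equation}
This holds with $B$ independent of $d$ for bounded-degree and meanfield models at any fixed temperature. Time averages of the dynamics are known to be approximately stationary \cite{BCESZ,LMRRW}. The next theorem corrects them to \emph{exact} solutions of \eqref{eq:fp}.

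\begin{theorem}\label{thm:time}
There is $C=C(B,q)$ with the following property. Let $1\le K\le d$ and $T>0$, let $\xi_0$ have any law, and put $\bar\rho_T=T^{-1}\int_1^{T+1}\operatorname{Law}(\xi_t)\,dt$. Then there is a probability measure $\rho$ on $\Omega^d$ such that
\[
\int\cL g\,d\rho=0\quad\text{for all } g\in\cF_K^\infty,\qquad
\|\rho-\bar\rho_T\|_{\TV}\le\frac{(Cd/K)^K}{T}.
\]
\end{theorem}

\begin{proof}
Call a probability density $\sigma$ on $\Omega^d$ \emph{$\alpha$-regular} if $\sigma(y)\le\alpha\sigma(y')$ whenever $y$ and $y'$ differ in one variable. By the Feynman-Kac formula, the transition density at time one is
\[
p_1(z,y)=e^{(V(z)-V(y))/2}\prod_ih(z_i,y_i)\;\E\exp\Big(-\int_0^1V_{\rm eff}(\omega_t)\,dt\Big),
\qquad V_{\rm eff}=\tfrac14|\nabla V|^2-\tfrac12\Delta V .
\]
Here $h$ is the heat kernel of $\Omega$ at time one, and the components of $\omega$ are independent Brownian bridges from $z_i$ to $y_i$. By \eqref{eq:local}, changing one variable changes $V$ and $V_{\rm eff}$ by at most a constant depending on $B$ and $q$. Keeping the other $d-1$ bridges fixed, we see that $p_1(z,\cdot)$ is $\alpha$-regular with $\alpha=\alpha(B,q)$. So are all mixtures of these densities, including $\rho^\star$ and the law of $\xi_1$.

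Let $\sigma,\sigma'$ be $\alpha$-regular. Their marginals satisfy $\sigma_J\le\alpha^{|J|}$ and $\sigma'_{J^c}(y_{J^c})\le\alpha^{|J|}\sigma'(x_J,y_{J^c})$. The sum \eqref{eq:anchor} has at most $(2ed/K)^K$ terms. Integrating it against $\sigma(x)\sigma'(y)$ gives
\begin{equation}\label{eq:compare}
\int|G|\,\sigma\le\Lambda\int|G|\,\sigma'\quad\text{for all } G\in\cF_K,\qquad\Lambda=(2e\alpha^2d/K)^K .
\end{equation}

Now take $g\in\cF_K^\infty$, a maximizer $z$ of $g$, and $\lambda=-\min\cL g$. The function $G=g(z)-g$ is nonnegative, and Dynkin's formula gives $\int G\,p_1(z,\cdot)\le\lambda$. By \eqref{eq:compare}, $\E G(\xi_1)\le\Lambda\lambda$ for every initial law. Therefore
\[
\int\cL g\,d\bar\rho_T=\frac{\E G(\xi_1)-\E G(\xi_{T+1})}{T}\le\varepsilon\lambda,\qquad\varepsilon=\Lambda/T .
\]
This says that $\min_\pi\int\cL g\,d(\bar\rho_T+\varepsilon\pi)\le0$ for every $g$, where $\pi$ ranges over the compact convex set of probability measures. By the minimax theorem, used as in \cite{TGD}, a single $\pi$ works for all $g$. Replacing $g$ by $-g$ gives equality. Take $\rho=(\bar\rho_T+\varepsilon\pi)/(1+\varepsilon)$.
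\end{proof}

Suppose that the level $K$ program confines $\pE f$ to an interval, where $0\le f\le1$. By Theorem~\ref{thm:time}, $\int f\,d\bar\rho_T$ is within $\varepsilon$ of that interval for $T=(Cd/K)^K/\varepsilon$, from every starting point. Before any symmetry reduction, the program already has $\binom dK\ge(d/K)^K$ unknown marginals. Since $\rho$ is a true probability measure, stronger positivity constraints do not change this conclusion.

\section{Analysis}\label{sec:analysis}

In this section $U$ and $W$ are fixed smooth functions, $W$ is symmetric, and
\begin{equation}\label{eq:mf}
V(x)=\sum_iU(x_i)+\frac1{2d}\sum_{i,j}W(x_i,x_j).
\end{equation}
Constants $C,c>0$ may change from line to line and do not depend on $d$ or $K$.

\subsection{Preliminaries and assumptions}
Let $\cP$ be the set of probability measures on $\Omega$, and let $\nu_x=d^{-1}\sum_i\delta_{x_i}$. Write $W\nu=\int W(\cdot,y)\,\nu(dy)$. The free energy and the McKean-Vlasov equation are
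\[
F(\nu)=\int\nu\log\nu+\int\big(U+\tfrac12W\nu\big)d\nu,\qquad
\partial_t\nu=b(\nu):=\Delta\nu+\nabla\cdot\big(\nu\nabla(U+W\nu)\big).
\]
The \emph{equilibria} are the zeros of $b$ in $\cP$, that is, the solutions of $\nu\propto e^{-U-W\nu}$. We denote them by $\nu_a$, $a\in\cE$.

\begin{assumption}\label{ass}
At every equilibrium, the Hessian $\int\eta^2/\nu_a+\int\eta\,W\eta$ is a nondegenerate quadratic form on the functions $\eta\in L^2(\Omega)$ of mean zero.
\end{assumption}

For each $W$, the assumption holds for an open dense set of $U$. Indeed, it says that $U$ is a regular value of $\nu\mapsto-\log\nu-W\nu$ modulo constants. This map is proper and Fredholm of index zero in each $C^n$, so the Sard-Smale theorem applies.

Under Assumption~\ref{ass} the equilibria are isolated and form a compact set, so $\cE$ is finite. Let $\cS\subset\cE$ index the \emph{stable} equilibria, where the Hessian is positive. These are the local minimizers of $F$, so $\cS$ is not empty.

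Fix an integer $s>q/2+2$. We use the Sobolev spaces
\[
X=H^{-s}(\Omega),\qquad Y=H^{1-s}(\Omega),\qquad
\|\eta\|_{H^t}^2=\sum_n\ip n^{2t}|\hat\eta(n)|^2,\quad \ip n^2=1+|n|^2 .
\]
A subscript $0$ denotes the subspace of total mass zero. The set $\cP$ is compact in $X$ and in $Y$, the map $y\mapsto\delta_y$ is $C^2$ into $X$, and $b:\cP\to X_0$ is continuous. We write $\eta_a=\nu-\nu_a$.

Fix a sufficiently small $r>0$, as specified after Lemma~\ref{lem:Q}. For $a\in\cS$, the \emph{metastable Gibbs state} is
\[
\mu_a=\rho^\star\big(\,\cdot\ \big|\ \|\nu_x-\nu_a\|_X\le r\big).
\]
By Lemma~\ref{lem:meta} below, its $k$-marginal $\mu_a^{(k)}$ converges weakly to $\nu_a^{\otimes k}$, and decreasing $r$ changes $\mu_a$ by an exponentially small amount.

\subsection{Main theorem}
Given a feasible point at level $K$, average its $k$-marginals over all ordered $k$-tuples of distinct particles. Let $\cR_{K,k}$ be the set of measures on $\Omega^k$ obtained in this way. Equivalently, $\cR_{K,k}$ is the set of $k$-marginals allowed by the symmetrized program. Put $\cM_k=\conv\{\mu_a^{(k)}:a\in\cS\}$, and let $\dist_H$ be the Hausdorff distance in total variation.

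\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $k\ge1$ there are $K_0,\kappa,c>0$, independent of $d$, such that
\[
\dist_H(\cR_{K,k},\cM_k)\le(K/d)^{cK}\qquad\text{whenever } K_0\le K\le\kappa d .
\]
\end{theorem}

This gives a dichotomy. If $F$ has one local minimum, every element of $\cR_{K,k}$ is within $2(K/d)^{cK}$ of the marginal of $\rho^\star$, however many saddles $F$ has. If $F$ has several local minima, the diameter of $\cR_{K,1}$ stays bounded below up to level $\kappa d$, even when the global minimizer is unique.

The proof occupies the next three subsections. All functions of $\nu$ are considered on the affine hyperplane of total mass one. We fix a functional $\ell(\nu)=\ip{\phi,\nu}$, with $\phi$ smooth, whose values $t_a=\ell(\nu_a)$ are distinct.

\subsection{Certificates on the space of measures}
Let $Z$ be $X$ or $Y$. A \emph{polynomial on $Z$} is a finite sum of bounded multilinear maps evaluated on the diagonal. On $\cP$, a polynomial of degree $n$ has the form $p(\nu)=\int\mathsf k\,d\nu^{\otimes n}$ with a continuous kernel $\mathsf k$. Hence $p(\nu_x)\in\cF_n$ and $|\pE p(\nu_x)|\le\|\mathsf k\|_\infty$. We usually omit the argument $\nu_x$.

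We write $p\succeq0$ if $p(\nu_x)\in\Sigma_{n'}$ for some $n'$ that does not depend on $d$. We call $p$ \emph{admissible} on $Z$ if it is positive on $\cP$ except at some of the equilibria, and at each of these zeros
\[
p(\nu_a+\eta)=p_a(\eta)+O(\|\eta\|_Z^3)
\]
for a quadratic form with $p_a(\eta)\ge c\|\eta\|_Z^2$ on $Z_0$. The next lemma is an infinite-dimensional analogue of results of Scheiderer and Marshall \cite{Sche,Mar}. Its last step is the sampling argument behind the finite de Finetti theorem \cite{DF}.

\begin{lemma}\label{lem:sos}
If $p$ is admissible, then $p\succeq0$. If moreover $p'$ is a polynomial on $Z$ which, at each zero of $p$ in $\cP$, is negative or vanishes to second order, then $p'\preceq Cp$ for some $C$.
\end{lemma}

\begin{proof}
By compactness, $Cp-p'$ is admissible for large $C$, so it suffices to prove the first claim. In this proof $a,a'$ range over the zeros of $p$. Put $u(\nu)=\bigotimes_a\eta_a$, an element of a Hilbert tensor power of $Z_0$. We first show that $p=\ip{u,\mathsf Au}$ for a polynomial $\mathsf A(\nu)$ with values in the bounded symmetric operators, coercive uniformly on $\cP$. If there are no zeros, take $u=1$ and $\mathsf A=p$.

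Taylor's formula gives $p=\ip{\eta_a,\mathsf B_a(\nu)\eta_a}$ with $\mathsf B_a$ polynomial. By B\'ezout's identity there are univariate polynomials $\pi_a$ with $\sum_a\pi_a(t)\prod_{a'\ne a}(t-t_{a'})^2=1$. Hence
\[
p=\sum_a\pi_a(\ell(\nu))\,\ip{\eta_a,\mathsf B_a\eta_a}\prod_{a'\ne a}\ell(\eta_{a'})^2=\ip{u,\mathsf A_0u},
\]
where $\mathsf A_0$ is a sum of tensor products of bounded operators. Let $\mathsf S(\nu)$ be the sum over $a$ of the operators $\|\eta_a\|^2I-\eta_a\eta_a^*$, each acting on its own factor. The summands are nonnegative multiples of commuting projections. Thus $\mathsf S$ is coercive on the orthogonal complement of its kernel. Also $\mathsf Su=0$.

If $\nu\in\cP$ is not a zero, the kernel of $\mathsf S$ is spanned by $u$, and $\ip{u,\mathsf A_0u}>0$. At $\nu_a$, the kernel consists of the vectors $\eta\otimes\bigotimes_{a'\ne a}(\nu_a-\nu_{a'})$ with $\eta\in Z_0$. Comparing second order terms shows that the form of $\mathsf A_0(\nu_a)$ takes the value $p_a(\eta)$ on such a vector. So at each $\nu\in\cP$, $\mathsf A_0$ is coercive on the kernel of $\mathsf S$, and $\mathsf A=\mathsf A_0+M\mathsf S$ is coercive for large $M$. This property is open in $\nu$ and monotone in $M$, so one $M$ works on all of $\cP$.

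Write $\mathsf A(\nu)=\int\mathsf k\,d\nu^{\otimes n}$. For $y\in\Omega^{n'}$, let $\mathsf k'(y)$ be the average of $\mathsf k$ over the $n$-tuples of entries of $y$ with distinct indices. Then $\mathsf A(\nu)=\int\mathsf k'\,d\nu^{\otimes n'}$. Moreover $\mathsf k'(y)$ is within $n^2\|\mathsf k\|_\infty/n'$ of the value of $\mathsf A$ at the empirical measure of $y$. For large $n'$ it is therefore a positive operator, and
\[
p(\nu_x)=d^{-n'}\sum_{i_1,\dots,i_{n'}}\big\|\mathsf k'(x_{i_1},\dots,x_{i_{n'}})^{1/2}\,u(\nu_x)\big\|^2\in\Sigma_{n'+|\cE|}.\qedhere
\]
\end{proof}

\subsection{A polynomial Lyapunov function}
Let $\partial_l\delta_y$ be the derivative of $\delta_y$ in the $l$-th coordinate of $y$. For functions $G,G'$ on $X$, put
\begin{gather*}
\dot G(\nu)=DG(\nu)[b(\nu)],\qquad
\theta_G(\nu)=\int\sum_lD^2G(\nu)[\partial_l\delta_y,\partial_l\delta_y]\,\nu(dy),\\
\gamma(G,G')(\nu)=\int\sum_lDG(\nu)[\partial_l\delta_y]\,DG'(\nu)[\partial_l\delta_y]\,\nu(dy).
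\end{gather*}
For $C^2$ functions evaluated at $\nu_x$, the chain rule gives
\begin{equation}\label{eq:gen}
\cL G=\dot G+\frac{\theta_G}d,\qquad
\cL(GG')=G\,\cL G'+G'\cL G+\frac2d\gamma(G,G').
\end{equation}

Let $\cA$ be the algebra generated by $\|\nu\|_X^2$ and the functionals $\ip{\varphi,\nu}$ with $\varphi$ smooth. For $G,G'\in\cA$, the functions $\dot G$, $\theta_G$ and $\gamma(G,G')$ are polynomials on $Y$. It is enough to check this on the generators. There it holds because $b$ maps $Y$ to $H^{-s-1}$, because $\theta_G$ is constant, and because for $\nu\in Y$ the function $y\mapsto DG(\nu)[\partial_l\delta_y]$ lies in the algebra $H^s$.

Near an equilibrium we have $b(\nu_a+\eta)=A_a\eta+N(\eta\otimes\eta)$, where
\[
A_a\eta=\nabla\cdot\big(\nu_a\nabla(\eta/\nu_a+W\eta)\big),\qquad
N(\eta\otimes\eta')=\nabla\cdot(\eta\,\nabla W\eta').
\]
The map $N$ is bounded from the Hilbert tensor product $X\otimes X$ to $H^{-s-1}$. To see this, expand the second factor in a Fourier series and use the rapid decay of $\|We^{in\cdot y}\|_{C^{s+1}}$ in $n$.

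\begin{lemma}\label{lem:Q}
For each $a\in\cE$ there is a quadratic form $Q_a(\eta)=\|\eta\|_X^2+\sum_{j\le n}c_j\ip{\varphi_j,\eta}^2$, with smooth $\varphi_j$, whose bilinear form satisfies
\begin{equation}\label{eq:diss}
Q_a(\eta,A_a\eta)\le-\tfrac14\|\eta\|_Y^2,\qquad\eta\in Y_0 .
\end{equation}
If $a\in\cS$, all $c_j$ are positive. If $a\notin\cS$, then $\int\sum_lQ_a(\partial_l\delta_y)\,\nu_a(dy)<0$.
\end{lemma}

\begin{proof}
Let $\mathsf J\varphi=-\nabla\cdot(\nu_a\nabla\varphi)$. With the inner product $\ip{\eta,\mathsf J^{-1}\eta'}$ on $H^{-1}_0$, the operator $-A_a$ is self-adjoint with compact resolvent, and its form is the Hessian of $F$. So $A_a$ has a basis of smooth eigenfunctions $e_j$ with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_1<0$ exactly when $a\in\cS$. The functions $\varphi_j=\mathsf J^{-1}e_j$ satisfy $\ip{\varphi_j,A_a\eta}=\lambda_j\ip{\varphi_j,\eta}$. They separate the points of $Y_0$: if they all annihilate $\eta$, they annihilate $A_a^{-s}\eta$, which lies in $L^2_0$ by ellipticity.

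Since $A_a-\Delta$ maps $X$ to $H^{-s-1}$, we have $\ip{\eta,A_a\eta}_X\le-\frac12\|\eta\|_Y^2+C\|\eta\|_X^2$. For some $n$,
\[
C\|\eta\|_X^2\le\tfrac14\|\eta\|_Y^2+n\sum_{j\le n}\ip{\varphi_j,\eta}^2\qquad\text{on } Y_0 .
\]
Otherwise the compact embedding $Y\subset X$ would produce a nonzero $\eta\in Y_0$ annihilated by all $\varphi_j$. Thus \eqref{eq:diss} holds with $c_j=-n_j/\lambda_j$ for any $n_j\ge n$. If $a\notin\cS$, take $n_1$ large. The integral in the statement then becomes negative, because $\lambda_1>0$ and $\int|\nabla\varphi_1|^2d\nu_a>0$.
\end{proof}

We choose $r$ so small that the closed balls $\|\eta_a\|_X\le r$ are disjoint and
\begin{equation}\label{eq:localdecay}
2Q_a(\eta_a,b(\nu))\le-\tfrac12\|\eta_a\|_Y^2+C\|\eta_a\|_Y\|\eta_a\|_X^2\le-\tfrac14\|\eta_a\|_Y^2
\end{equation}
for $\nu\in\cP$ in the ball around $\nu_a$. For $a\in\cS$, the form $Q_a$ is equivalent to $\|\cdot\|_X^2$. After decreasing $r$, every solution that starts in $\cP$ within such a ball therefore converges to $\nu_a$. Let $\zeta_a(\nu)\in[0,1]$ be a smooth function of $\|\eta_a\|_X^2$, equal to $1$ for $\|\eta_a\|_X\le r/2$ and to $0$ for $\|\eta_a\|_X\ge r$.

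\begin{proposition}\label{prop:lyap}
There are $\Psi\in\cA$ and $\tau>0$ such that $\dot\Psi<0$ on $\cP$ except at the equilibria, and
\begin{equation}\label{eq:germ}
\Psi(\nu_a+\eta)=h_a+\tau Q_a(\eta)+O(\|\eta\|_X^3),\qquad
\dot\Psi(\nu_a+\eta)=2\tau Q_a(\eta,A_a\eta)+O(\|\eta\|_Y^3).
\end{equation}
Here $h_a=0$ for $a\in\cS$ and $h_a>0$ for $a\notin\cS$.
\end{proposition}

\begin{proof}
We first construct a function of class $C^1$. The McKean-Vlasov equation is semilinear parabolic, with a quadratic nonlinearity from $X$ to $H^{-s-1}$. Its semiflow $\Phi_t$ preserves $\cP$ and gives smooth positive densities for $t>0$. For $1\le t\le2$ it is a smooth map from a neighborhood of $\cP$ in $X$ into every Sobolev space \cite[Chapter~3]{Hen}.

The free energy decreases along the flow, and $F(\Phi_1\nu)=F(\Phi_2\nu)$ only if $\Phi_1\nu=\nu_a$ for some $a$. In that case $\nu=\nu_a$ by backward uniqueness \cite{BT}, since $\eta=\Phi_t\nu-\nu_a$ satisfies $\|\partial_t\eta-\Delta\eta\|_{L^2}\le C\|\eta\|_{H^1}$ for $t>0$. By compactness,
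\[
F(\Phi_1\nu)-F(\Phi_2\nu)\ge c_*>0\qquad\text{on }\ \cP'=\{\nu\in\cP:\|\eta_a\|_X\ge r/2\text{ for all } a\}.
\]
Choose a smooth, positive, nondecreasing $f$ on $\R$ that is constant near each $F(\nu_a)$ but is not constant on any interval of length $c_*$. Then
\[
\Psi_0(\nu)=\int_1^2f(F(\Phi_t\nu))\,dt
\]
is $C^1$ near $\cP$ and constant near each equilibrium. Its derivative $\dot\Psi_0=f(F(\Phi_2\nu))-f(F(\Phi_1\nu))$ is nonpositive on $\cP$ and negative on $\cP'$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[r^2,\infty)$. Put
\[
\Psi_1=\Psi_0-\sum_{a\in\cS}\Psi_0(\nu_a)\,\psi(Q_a(\eta_a))+\tau\sum_{a\in\cE}\zeta_a\,Q_a(\eta_a).
\]
Near $\nu_a$ we have $\Psi_1=h_a+\tau Q_a(\eta_a)$, with $h_a$ as in the statement. By \eqref{eq:localdecay}, the middle term makes a nonpositive contribution to $\dot\Psi_1$. Hence $\dot\Psi_1\le-\frac\tau4\|\eta_a\|_Y^2$ where $\|\eta_a\|_X<r/2$, and $\dot\Psi_1<0$ on $\cP'$ if $\tau$ is small. Altogether,
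\[
\dot\Psi_1\le-cw\quad\text{on }\cP,\qquad w=\prod_{a\in\cE}\|\eta_a\|_X^2 .
\]

We now replace $\Psi_1$ by a polynomial. Choose univariate polynomials $\pi_a$ with $\pi_a(t)=\mathbf 1_{a=a'}+O(|t-t_{a'}|^6)$ for all $a'\in\cE$, and put
\[
G=\sum_{a\in\cE}\pi_a(\ell(\nu))\,\big(h_a+\tau Q_a(\eta_a)\big),\qquad R_1=(\Psi_1-G)/w^2 .
\]
The function $R_1$ is $C^1$ near $\cP$, because $\ell(\eta)^6/\|\eta\|_X^4$ is $C^1$. The Fourier truncations $\Pi_n$ converge to the identity uniformly on the compact sets $\cP$ and $b(\cP)$. Replace $R_1$ by $R_1\circ\Pi_n$ and apply the Weierstrass theorem in $C^1$. For any $\epsilon>0$ this gives $R\in\cA$ with $|R-R_1|+|\dot R-\dot R_1|\le\epsilon$ on $\cP$.

Set $\Psi=G+w^2R$. Then $|\dot\Psi-\dot\Psi_1|\le C\epsilon w$ on $\cP$, so $\dot\Psi\le-cw/2$ for small $\epsilon$. Finally, $\Psi-h_a-\tau Q_a(\eta_a)$ lies in the ideal of $\cA$ generated by $\ell(\eta_a)^6$ and $\|\eta_a\|_X^4$, which gives \eqref{eq:germ}.
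\end{proof}

Since $\Psi$ decreases strictly along nonconstant solutions, its minimizers on $\cP$ are equilibria. Hence $\Psi$ is admissible on $X$, and its zeros are the stable equilibria. The polynomial $\cD=-\dot\Psi$ is admissible on $Y$, and its zeros are all the equilibria.

\subsection{Proof of the main theorem}
One inclusion follows from Theorem~\ref{thm:time}.

\begin{lemma}\label{lem:meta}
Let $a\in\cS$. Under $\mu_a$, the probability that $\nu_x$ lies outside a fixed neighborhood of $\nu_a$ is exponentially small in $d$. There are $\kappa,c>0$ such that, for large $d$, some probability measure $\rho_a$ on $\Omega^d$ is feasible at all levels $K\le\kappa d$ and satisfies $\|\rho_a-\mu_a\|_{\TV}\le e^{-cd}$.
\end{lemma}

\begin{proof}
Let $\nu\in\cP$ with $0<\|\eta_a\|_X\le r$. Then $\Phi_t\nu\to\nu_a$, and lower semicontinuity of $F$ gives
\[
F(\nu)\ge F(\Phi_1\nu)>F(\Phi_2\nu)\ge F(\nu_a).
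\]
So the infimum of $F$ on each closed annulus $r'\le\|\eta_a\|_X\le r$ exceeds $F(\nu_a)$. By the theorems of Sanov and Varadhan, $\nu_x$ satisfies a large deviation principle under $\rho^\star$ with rate $F-\min F$. This proves the first claim.

Start the dynamics from $h\rho^\star$, where $h$ is $\zeta_a(\nu_x)$ normalized. By \eqref{eq:gen}, $\cL\zeta_a$ is bounded uniformly in $d$ and vanishes outside the annulus with $r'=r/2$. Hence $\|\cL h\|_{L^1(\rho^\star)}$ and $\|h\rho^\star-\mu_a\|_{\TV}$ are at most $e^{-3c'd}$ for some $c'>0$. By reversibility, the law at time $t$ is $(e^{t\cL}h)\rho^\star$, which is within $te^{-3c'd}$ of $h\rho^\star$. Apply Theorem~\ref{thm:time} with $T=e^{2c'd}$ and $K=\lfloor\kappa d\rfloor$, where $\kappa$ is so small that $(Cd/K)^K\le e^{c'd}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:meta} and convexity, every point of $\cM_k$ is within $e^{-cd}$ of $\cR_{K,k}$. For the other inclusion, let $\pE$ be feasible at level $K$. Put $m=\lfloor K/C_0\rfloor$. All polynomials and certificates below have degree $O(m)$, and we take $C_0$ so large that \eqref{eq:fp} and \eqref{eq:cs} apply to them. By taking $K_0$ large and $\kappa$ small, we may assume that $m>k$, that $m/d$ is small, and that $d$ is large.

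\smallskip
\emph{Step 1: concentration at the stable equilibria.}
Write $\theta=\theta_\Psi$ and $\gamma=\gamma(\Psi,\Psi)$. By \eqref{eq:germ}, $\gamma$ vanishes to second order at every equilibrium. By Lemma~\ref{lem:Q}, there is $c_0>0$ with $\theta(\nu_a)+c_0<0$ for all $a\notin\cS$. Thus $\Psi(\theta+c_0)$ is negative at the unstable equilibria and vanishes to second order at the stable ones. Lemma~\ref{lem:sos} gives
\[
\Psi\succeq0,\qquad\cD\succeq0,\qquad\gamma\preceq C\cD,\qquad\Psi(\theta+c_0)\preceq C\cD .
\]
For $1\le j\le m$, formula \eqref{eq:gen} yields
\[
\frac{\cL\Psi^{j+1}}{j+1}=-\Psi^j\cD+\frac1d\Psi^{j-1}(\Psi\theta+j\gamma).
\]
Apply $\pE$ and use the last two certificates, multiplied by $\Psi^{j-1}$. We get
\[
\pE[\Psi^j\cD]+\frac{c_0}d\,\pE\Psi^j\le\frac{Cj}d\,\pE[\Psi^{j-1}\cD].
\]
Both terms on the left are nonnegative and $\pE\cD\le C$. By induction,
\begin{equation}\label{eq:conc}
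\pE\Psi^m\le C^m\varepsilon^2,\qquad\varepsilon:=d^{1/2}(m/d)^{m/2}.
\end{equation}
Since $m/d$ is small, the exponentially small terms from Lemma~\ref{lem:meta} are at most $\varepsilon$.

\smallskip
\emph{Step 2: polynomial cutoffs.}
From now on $a,a'\in\cS$. Let $l_a$ be the Lagrange polynomials for the nodes $t_a$, and let $z(t)=\prod_a(t-t_a)$. Expand $1=(\sum_al_a)^{|\cS|(m+2)}$ and assign each term to an index $a$ whose exponent is at least $m+2$. This gives polynomials $\chi_a$, divisible by $l_a^{m+2}$, with $\sum_a\chi_a=1$. Consequently $\chi_a-\mathbf 1_{a=a'}$ is divisible by $(t-t_{a'})^{m+2}$. So $\chi_a'$, $\chi_a''$ and $\chi_a(1-\chi_a)$ are divisible by $z^m$. All these polynomials and quotients have degree $O(m)$ and coefficients at most $C^m$, by Cauchy's estimates on a large fixed circle. We evaluate them at $t=\ell(\nu)$.

By Lemma~\ref{lem:sos}, $z^2\preceq C\Psi$ and $\|l_a\eta_a\|_X^2\preceq C\Psi$. These inequalities can be raised to the power $m$, since $p^m-p'^m=(p-p')\sum_ip^ip'^{m-1-i}$. Call a Hilbert space valued polynomial \emph{tame} if it has degree $O(m)$ and a kernel bounded by $C^m$. For tame $v$, and tame scalar $v'$, \eqref{eq:cs} and \eqref{eq:conc} give
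\begin{equation}\label{eq:tame}
\|\pE[z^mv]\|\le C^m\varepsilon,\qquad
\|\pE[v'(l_a\eta_a)^{\otimes m}]\|_{X^{\otimes m}}\le C^m\varepsilon .
\end{equation}

\smallskip
\emph{Step 3: the weights.}
The numbers $\pE\chi_a$ sum to one, and
\[
\pE\chi_a=\pE\chi_a^2+\pE[\chi_a(1-\chi_a)]\ge-C^m\varepsilon .
\]
So they are within $C^m\varepsilon$ of a probability vector $(w_a)$. Steps 1 and 2 also apply to the feasible measures $\rho_{a'}$ of Lemma~\ref{lem:meta}. On a fixed neighborhood of $\nu_{a'}$ we have $|\chi_a-\mathbf 1_{a=a'}|\le C^m|z|^m$, and the complement has exponentially small $\rho_{a'}$-probability. Therefore $|\int\chi_a\,d\rho_{a'}-\mathbf 1_{a=a'}|\le C^m\varepsilon$. The functional
\[
\mathsf E\,G=\pE G-\sum_{a}w_a\int G\,d\rho_a
\]
thus satisfies \eqref{eq:fp}, \eqref{eq:tame} and $|\mathsf E\chi_a|\le C^m\varepsilon$.

\smallskip
\emph{Step 4: the weights determine the moments.}
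Fix $a$, write $\eta=\eta_a$, and use $Q_a$ as the inner product on $X_0$ and on its tensor powers. Consider the symmetric tensors
\[
M_j=\mathsf E[\chi_a\,\eta^{\otimes j}],\qquad0\le j\le m .
\]
They lie in $(H_0^{2-s})^{\otimes j}$. Let $|M_j|_+$ denote the norm in $Y_0\otimes X_0^{\otimes(j-1)}$. By Step 3 and \eqref{eq:tame}, $\|M_0\|$ and $\|M_m\|$ are at most $C^m\varepsilon$.

Put $\Gamma(\sigma)=\int\sum_l\partial_l\delta_y\otimes\partial_l\delta_y\,\sigma(dy)$. By \eqref{eq:gen},
\[
\cL\eta^{\otimes j}=j\Sym\big[(A_a\eta+N(\eta\otimes\eta))\otimes\eta^{\otimes(j-1)}\big]
+\frac{j(j-1)}d\Sym\big[\Gamma(\nu_a+\eta)\otimes\eta^{\otimes(j-2)}\big].
\]
In the identity $\mathsf E\,\cL(\chi_a\eta^{\otimes j})=0$, the terms in which $\chi_a$ is differentiated have the form $z^mv$ with $v$ tame. Take the inner product of this identity with $M_j$. For $1\le j<m$, with $M_{-1}=0$, we obtain
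\begin{equation}\label{eq:energy}
-\ip{M_j,A_aM_j}\le\ip{M_j,NM_{j+1}}+\frac{j-1}d\ip{M_j,\Gamma M_{j-1}+\Gamma(\nu_a)\otimes M_{j-2}}+C^m\varepsilon\|M_j\| .
\end{equation}
Here $A_a$, $N$ and $\Gamma$ act on the leading factors.

To estimate $\Gamma$, note that a function $f$ on $\Omega^2$ satisfies
\[
\|(\nabla_1\cdot\nabla_2f)(y,y)\|_{H^s}\le C\big(\|f\|_{H^{s+1}\otimes H^s}+\|f\|_{H^s\otimes H^{s+1}}\big).
\]
This follows from Cauchy-Schwarz in Fourier space, because $\ip{n+n'}^s|n||n'|\le C\ip n^{s+1}\ip{n'}^s\ip{n'}^{1-s}$ for $|n'|\le|n|$, and $\sum\ip{n'}^{2-2s}<\infty$. The operator that represents $Q_a$ maps $X$ to $H^s$ and $Y$ to $H^{s+1}$. Hence, for a tensor $M$ of order two,
\[
|\ip{M,\Gamma(\sigma)}|\le C\|\sigma\|_X\big(\|M\|_{Y\otimes X}+\|M\|_{X\otimes Y}\big).
\]
Similarly, $|Q_a(\eta',NM)|\le C\|\eta'\|_Y\|M\|$ for $\eta'\in Y_0$.

In each term of \eqref{eq:energy}, expand the remaining factors in an orthonormal basis and use the symmetry of $M_j$. By \eqref{eq:diss}, the left side is at least $\frac14|M_j|_+^2$. Each term on the right is bounded by a multiple of $|M_j|_+$. Since $\|M_j\|\le C|M_j|_+$, it follows that
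\[
\|M_j\|\le C_1\Big(\|M_{j+1}\|+\frac md\big(\|M_{j-1}\|+\|M_{j-2}\|\big)\Big)+C^m\varepsilon ,
\]
where $C_1\ge1$ does not depend on $j$ or $m$. Let $R=4C_1$ and $M^*=\max_{j\le m}R^j\|M_j\|$. As $m/d$ is small, we have $C_1(R+R^2)m/d\le\frac14$. Then $M^*\le\frac12M^*+C^m\varepsilon$, so $\|M_j\|\le C^m\varepsilon$ for all $j\le m$. Expanding $\nu^{\otimes j}=\sum_a\chi_a(\nu_a+\eta_a)^{\otimes j}$ gives
\begin{equation}\label{eq:moments}
\|\mathsf E\,\nu_x^{\otimes j}\|_{X^{\otimes j}}\le C^m\varepsilon,\qquad j\le k .
\end{equation}

\smallskip
\emph{Step 5: total variation.}
Let $\sigma$ be the averaged $k$-marginal of $\mathsf E$. By inclusion-exclusion, the average of a function over tuples of distinct particles is a combination, with bounded coefficients, of the integrals of its diagonal restrictions against $\nu_x^{\otimes j}$, $j\le k$. So \eqref{eq:moments} gives $|\hat\sigma(n)|\le C^m\varepsilon\ip n^{ks}$ for $n\in\mathbb Z^{kq}$.

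On the other hand, every feasible point satisfies $|\hat\rho_I(n)|\le C_{|I|,t}\ip n^{-t}$ whenever $|I|+t\le K$. This is trivial for $t=0$. For the induction step, apply \eqref{eq:fp} to $g=e^{in\cdot x_I}$, which gives
\[
|n|^2\,|\pE g|\le|n|\sum_{i\in I}|\pE[g\nabla_iV]| .
\]
Each $\nabla_iV$ is an average of smooth functions of two particles. Expanding these in Fourier series and using the induction hypothesis bounds the last sum by $C\ip n^{1-t}$.

Take $t=ks+2kq+2$ and $K_0\ge k+t$. The geometric mean of the two bounds on $\hat\sigma(n)$ is summable, so
\[
\|\sigma\|_{\TV}\le(C^m\varepsilon)^{1/2}\le d^{1/4}(Cm/d)^{m/4}.
\]
Replacing $\rho_a$ by $\mu_a$ costs $e^{-cd}$. For small $\kappa$, both inclusions therefore hold with error at most $d\,(K/d)^{2c_1K}$, where $c_1=1/(32C_0)$. Finally, $(K/d)^{c_1K}\le(K_0/d)^{c_1K_0}\le1/d$ if $c_1K_0\ge2$ and $d\ge K_0^2$. The last condition holds once $\kappa\le1/K_0$.
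\end{proof}

\subsection{The role of the semidefinite constraint}
The next proposition shows that \eqref{eq:psd} cannot be dropped, and that the exponent in Theorem~\ref{thm:main} has the right order in $K$.

\begin{proposition}\label{prop:lp}
Suppose that Assumption~\ref{ass} holds. Fix $K\ge2$ and $a\in\cE$, and let $d$ be large.
\begin{enumerate}
\item Some symmetric family of probability densities satisfies \eqref{eq:fp} and has $K$-marginal $\nu_a^{\otimes K}+O_K(1/d)$ in the uniform norm.
\item If $a\notin\cS$ and $K\ge k=|\cS|$, then $\dist_H(\cR_{K,k},\cM_k)\ge c_Kd^{-K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For a symmetric density $\rho$ on $\Omega^K$, with $\rho'=\int\rho\,dx_K$, condition \eqref{eq:fp} reads $E_d\rho=0$, where
\[
E_d\rho=\Delta\rho'+\sum_{i<K}\nabla_i\cdot\Big(\rho'\nabla U(x_i)+\frac{\rho'}d\sum_{j<K}\nabla_1W(x_i,x_j)+\frac{d-K+1}d\int\nabla_1W(x_i,x_K)\rho\,dx_K\Big).
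\]
Fix $t>Kq/2$. Regard $E_d$ as a map from the symmetric functions in $H^{t+2}(\Omega^K)$ to the symmetric functions of mean zero in $H^t(\Omega^{K-1})$. Then $E_d=E_\infty+O_K(1/d)$ in operator norm. The map $\rho\mapsto\rho'$ is onto, by the Hoeffding decomposition. Hence $E_\infty$ is a compact perturbation of a surjection, and its range is closed.

If a symmetric distribution $g$ annihilates this range, then $\ip{g,\nu^{\otimes(K-1)}}$ is conserved along smooth solutions of the McKean-Vlasov equation. It is therefore constant near a stable equilibrium, and $g$ is constant by polarization. So $E_\infty$ is onto, and the $E_d$ have uniformly bounded right inverses for large $d$. Since $E_\infty\nu_a^{\otimes K}=0$, a correction of size $O_K(1/d)$ in $H^{t+2}$ turns $\nu_a^{\otimes K}$ into a solution. This solution is positive, and we normalize it.

(2) Let $\pE_a$ be the functional from (1), and let $p\in\cF_{\lfloor K/2\rfloor}$. Average \eqref{eq:anchor} over $y\sim\rho^\star$. This writes $p$ as a sum of at most $C_Kd^{K/2}$ functions of at most $K/2$ variables. By $\alpha$-regularity, each has squared $L^2(dx)$ norm at most $\alpha^K\int p^2\rho^\star$. Thus $|\pE_ap^2|\le C_Kd^K\int p^2\rho^\star$, and $(1-\epsilon)\rho^\star+\epsilon\pE_a$ is feasible for $\epsilon=c_Kd^{-K}$.

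By the large deviation principle, the $k$-marginal of $\rho^\star$ is exponentially close to $\cM_k$. The $k+1$ measures $\nu_{a'}^{\otimes k}$, $a'\in\cS\cup\{a\}$, are linearly independent, because the $t_{a'}$ are distinct. So the $k$-marginal of $\pE_a$ stays a fixed distance away from the span of $\cM_k$. That of the mixture is then at distance at least $c\epsilon$.
\end{proof}

\subsection{Example}
Take $q=1$, $U(y)=-h\cos y$ and $W(y,y')=-\beta\cos y\cos y'$. The equilibria are $\nu\propto e^{(\beta u+h)\cos y}$, where $u=\iota(\beta u+h)$ and $\iota=I_1/I_0$ is the ratio of modified Bessel functions. An equilibrium is stable if $\beta\iota'(\beta u+h)<1$, and degenerate only if equality holds. The function $\iota$ is odd and strictly concave on $(0,\infty)$, with $\iota'(0)=\frac12$. For $\beta>2$ and small $|h|$ there are thus two stable equilibria and one unstable equilibrium.

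For $h=0$, the two metastable states give the same value to $\cos x_1\cos x_2$. By Theorem~\ref{thm:main}, the symmetrized program determines this positive order parameter with error $O((K/d)^{cK})$. Without \eqref{eq:psd}, a value $O_K(1/d)$ is feasible at every fixed level. For small $h>0$, the equilibrium distribution has positive magnetization, but a negative magnetization remains feasible up to level $\kappa d$.

\section{A spectral gap is not sufficient}\label{sec:gap}

For the systems of Section~\ref{sec:analysis}, metastability is the only obstruction to convergence. For general pairwise potentials there are others.

\begin{theorem}\label{thm:gap}
There are $c,B>0$ and, for infinitely many $d$, a potential \eqref{eq:pairwise} with $q=1$ and an interaction graph of bounded degree, such that \eqref{eq:local} holds and
\begin{enumerate}
\item $c\Var_{\rho^\star}(f)\le\int|\nabla f|^2\rho^\star$ for all smooth $f$;
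\item some feasible point at level $\lfloor cd\rfloor$ satisfies $d^{-1}\sum_i\|\rho_i-\rho_i^\star\|_{\TV}\ge c$.
\end{enumerate}
\end{theorem}

We use the following theorem of Grigoriev and Schoenebeck \cite{Gri,Scho}. Fix an integer $D$, and draw $Dn$ triples $e=\{i,j,k\}\subset[n]$ and signs $b_e$, all independent and uniform. With probability tending to one, there is a linear functional $\pE_\sigma$ on the polynomials of degree at most $c_Dn$ in $\sigma\in\{\pm1\}^n$ such that
\begin{equation}\label{eq:xor}
\pE_\sigma1=1,\qquad\pE_\sigma p^2\ge0,\qquad\pE_\sigma[(\sigma_i\sigma_j\sigma_k-b_e)p]=0
\end{equation}
whenever the degrees allow. For $u\in[-1,1]^n$, let $\mathsf T(u)$ be the symmetric matrix with zero diagonal and entries $\mathsf T(u)_{ij}=\sum_{e=\{i,j,k\}}b_eu_k$. We bound it by separating large and small entries of a test vector, in the spirit of \cite{FKS}.

\begin{lemma}\label{lem:instance}
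For each large $D$ and all large $n$, there is a list of $m\in[Dn/2,Dn]$ signed triples such that each index lies in at most $6D$ triples, \eqref{eq:xor} has a solution, and $\|\mathsf T(u)\|\le CD^{19/20}$ for all $u\in[-1,1]^n$. Here $C$ is absolute.
\end{lemma}

\begin{proof}
Draw the random list and delete all triples that meet an index of degree above $6D$. Each triple is deleted with probability $O(e^{-cD})$, so at least half survive with probability at least $0.9$. Deletion preserves \eqref{eq:xor} and does not depend on the signs. Hoeffding's inequality, a union bound over $8^n$ sign vectors and multilinearity give, with probability tending to one,
\begin{equation}\label{eq:cut}
|\ip{v,\mathsf T(u)v'}|\le C\sqrt D\,n\qquad\text{for all } u,v,v'\in[-1,1]^n .
\end{equation}

Put $L=D^{1/5}$ and $D'=\lceil3eD/\sqrt L\rceil$. Let $j=\alpha n\le n/L$. The probability that some set of size $j$ meets at least $D'j$ triples in two or more points is at most
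\[
\binom nj\binom{Dn}{D'j}(3\alpha^2)^{D'j}\le\big(e\,\alpha^{D'/2-1}\big)^j .
\]
The sum of these bounds over $j\ge1$ tends to zero. Fix a list for which no such set exists and the earlier properties hold. Replacing each triple by a triangle gives a multigraph of degree at most $12D$, in which every set of size $j\le n/L$ spans at most $3D'j$ edges.

Let $\|v\|_2=1$ and $I=\{i:|v_i|>\sqrt{L/n}\}$, so that $|I|\le n/L$. Call $i$ heavy if $|v_i|>L/\sqrt n$. By \eqref{eq:cut}, the edges with no heavy end contribute at most $CL^2\sqrt D$ to $|\ip{v,\mathsf T(u)v}|$. An edge from a heavy $i$ to $j\notin I$ has $|v_iv_j|\le v_i^2/\sqrt L$, so these edges contribute at most $CD/\sqrt L$. All other edges lie in $I$. By removing vertices of minimum degree one at a time, we can orient them with out-degree at most $6D'$. By Cauchy-Schwarz they contribute at most $C\sqrt{DD'}$. All three bounds are $O(D^{19/20})$.
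\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take a list from Lemma~\ref{lem:instance}. The variables are $x_1,\dots,x_n$, together with one variable $y_{e,\tau}$ for each triple $e$ and each $\tau\in\{\pm1\}^e$ with product $b_e$. Thus $d=n+4m$. Write $u_i=\cos x_i$, $u_e=(u_i)_{i\in e}$ and $\psi(y)=\cos y+\cos2y$, and define
\[
V=\sum_e\Big(2\lambda^2|u_e|^2-\lambda\sum_\tau(\tau\cdot u_e)\,\psi(y_{e,\tau})\Big),\qquad\lambda^3=M/D .
\]
We fix a large absolute constant $M$ and then a large $D$. The notation $o(1)$ refers to $D\to\infty$, uniformly in $n$.

We have $\log\int e^{t\psi}=t^2/2+t^3/8+O(t^4)$. Also $\sum_\tau(\tau\cdot u_e)^2=4|u_e|^2$ and $\sum_\tau(\tau\cdot u_e)^3=24b_eu_iu_ju_k$. Hence the $x$-marginal $\varrho$ of $\rho^\star$ is proportional to $e^{\Xi}$, where
\[
\Xi(x)=3\lambda^3\sum_eb_eu_iu_ju_k+\lambda^4\sum_eR_e(u_e),\qquad\|R_e\|_{C^2}\le C .
\]
Under $\varrho$, the conditional density of $x_i$ given the other $x_j$ is proportional to $\exp(h_i\cos x_i+o(1))$, with $h=\frac32\lambda^3\mathsf T(u)u$. By Lemma~\ref{lem:instance},
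\begin{equation}\label{eq:field}
|h_i|\le18M,\qquad\|h\|_2=o(1)\sqrt n ,
\end{equation}
and the off-diagonal part of $\nabla^2\Xi$ has operator norm $o(1)$.

\smallskip
\emph{The spectral gap.}
We follow Helffer's argument \cite{Hel,Led}. The one-dimensional conditional densities are bounded above and below, so they have spectral gap at least some $c_M>0$. Bochner's identity in the variable $x_i$ then gives
\[
\int\big((\partial_i^2f)^2-\partial_i^2\Xi\,(\partial_if)^2\big)\varrho\ge c_M\int(\partial_if)^2\varrho .
\]
Inserting this in Bochner's identity in all the $x_i$ yields
\[
\int(\Delta f+\nabla\Xi\cdot\nabla f)^2\varrho\ge(c_M-o(1))\int|\nabla f|^2\varrho .
\]
So $\varrho$ has spectral gap at least $c_M/2$.

Now let $f=f(x,y)$ and $\bar f=\E[f\mid x]$. Given $x$, the $y_{e,\tau}$ are independent, with densities bounded above and below. Hence $\Var(f\mid x)\le C\,\E[|\nabla_yf|^2\mid x]$. Moreover $\partial_i\bar f=\E[\partial_if\mid x]-\Cov(f,\partial_iV\mid x)$, and Bessel's inequality gives
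\[
\sum_i\Cov(f,\partial_iV\mid x)^2\le C_D\sum_{e,\tau}\Cov(f,\psi(y_{e,\tau})\mid x)^2\le C_D'\Var(f\mid x).
\]
Since $\Var f=\E\Var(f\mid x)+\Var_\varrho\bar f$, claim (1) follows.

\smallskip
\emph{The feasible point.}
Let $\rho^+$, $\cL^+$ and $\Xi^+$ belong to the system with the same triples and all signs equal to $1$. For $\sigma\in\{\pm1\}^n$, define a map $\Theta_\sigma$ from its configurations $(x^+,y^+)$ to ours. Set $x_i=x_i^++\pi(1-\sigma_i)/2$. If $\sigma$ satisfies $e$, meaning $\sigma_i\sigma_j\sigma_k=b_e$, set $y_{e,\tau}=y^+_{e,\tau\sigma_e}$, where the product $\tau\sigma_e$ is entrywise. Otherwise set $y_{e,\tau}=0$. Define
\[
\pE f=\pE_\sigma\int f\circ\Theta_\sigma\,d\rho^+ .
\]
Each coordinate of $\Theta_\sigma$ depends on at most three signs. Let $K\le c_D'n$ with $c'_D$ small. Then \eqref{eq:xor} gives \eqref{eq:psd}. It also gives positivity of the $K$-marginals, since a nonnegative function of $3K$ signs is the square of a polynomial of degree at most $3K$.

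Let $g$ depend on at most $K$ variables. These occur in the terms of $V$ belonging to at most $6DK$ triples. If $\sigma$ satisfies those triples, then $(\cL g)\circ\Theta_\sigma=\cL^+(g\circ\Theta_\sigma)$, which has mean zero under $\rho^+$. So $\int(\cL g)\circ\Theta_\sigma\,d\rho^+$ is a function of $O(DK)$ signs that vanishes whenever those triples are satisfied. It is therefore a sum of multiples of the polynomials $\sigma_i\sigma_j\sigma_k-b_e$ in the same signs. By \eqref{eq:xor}, $\pE\cL g=0$.

\smallskip
\emph{The error.}
Let $f=(3m)^{-1}\sum_e|u_e|^2=\sum_i\omega_i\cos^2x_i$, where $\sum_i\omega_i=1$ and $\omega_i\le4/n$. Under $\varrho$, the conditional mean of $\cos^2x_i$ is $\frac12+O(|h_i|)+o(1)$. So \eqref{eq:field} gives $\int f\rho^\star=\frac12+o(1)\le0.6$.

On the other hand, $f\circ\Theta_\sigma=f$, so $\pE f=\int f\,d\rho^+$. Relative entropy is nonnegative, and restricting to the set where all $u_i\ge0.99$ gives
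\[
\int\Xi^+d\rho^+\ge\log\int e^{\Xi^+}dx\ge3(0.99)^3\lambda^3m-C\lambda^4m-Cn .
\]
Since $\lambda^3m\ge Mn/2$, the average over triples of $\int u_iu_ju_k\,d\rho^+$ is at least $0.97-C/M-o(1)\ge0.9$. As $u_iu_ju_k\le|u_e|^2/3$, we get $\pE f\ge0.9$. Hence $\sum_i\|\rho_i-\rho_i^\star\|_{\TV}\ge0.3\,n/4$, which proves (2) because $d\le(1+4D)n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For meanfield systems with a nondegenerate free energy, the Fokker-Planck relaxation computes the convex hull of the metastable states, at all levels between a constant and a small multiple of $d$. At a fixed level its accuracy improves as the dimension grows. For general pairwise systems with bounded local interaction, its certificates are matched by Langevin dynamics in a time comparable to the size of the program, and a spectral gap does not force it to converge.

Several questions remain. Assumption~\ref{ass} excludes critical temperatures and broken continuous symmetries. The level $K_0$ comes from compactness and is not explicit, and we have not estimated the error of discretizing $\Omega$. It would also be interesting to know whether the metastable states disappear at a sharp value of $K/d$.

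\end{document}
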